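# Distributed Aggregative Optimization without Global Consensus: Optimal Rates Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained convex aggregative optimization over a time-varying network. Existing convergence bounds deteriorate with the number $N$ of agents, because they wait for information to cross the network. We show that this wait is unnecessary when the agents of an arbitrary, unknown population are placed on the nodes in random order. We determine, up to a constant factor, the smallest error attainable in $T$ rounds on every graph sequence in which information has not yet spread globally. If each agent hears from $m$ others, this error is of order $m^{-1/3}$. Hence accuracy $\varepsilon$ takes $O(B\varepsilon^{-3})$ rounds on every $B$-connected network, whatever $N$ and the dimensions are, and this order is optimal. For $\mu$-strongly convex objectives the optimal order is $B/(\varepsilon\max\{\mu,\varepsilon\}^2)$. On undirected networks a projection-free algorithm attains these bounds without exchanging costs or constraints. We also give a Frank–Wolfe algorithm that uses only weighted averaging over directed time-varying graphs and has a polynomial complexity independent of $N$.

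**Keywords:** Aggregative optimization, Projection-free algorithm, Time-varying graph, Locality, Minimax rate

## 1. Introduction

In aggregative optimization, a group of agents minimizes a sum of private costs. Each cost depends on the decision of its owner and on an average over the whole population. Typical examples are electricity pricing and robot formations. Li, Xie and Hong [2] introduced the distributed problem and solved it by tracking the aggregate and a gradient term. Constrained online and accelerated versions followed [3, 4]. Wang and Yi [1] replaced projections by Frank–Wolfe steps and proved asymptotic convergence over time-varying graphs, assuming convexity of the total cost only. They asked for faster projection-free methods.

The aggregative model is meant for large populations, but all these analyses rest on network-wide averaging. On time-varying graphs such averaging can take order $N^2$ rounds [5], so the guarantees weaken as the population grows. For an adversarial assignment of agents to nodes, order $N$ rounds are unavoidable (Section 5). However, the aggregate is a population average, and a neighborhood of typical agents is a sample of that population. This leads to our question: *how well can the agents do when each of them hears from only a small part of the network?*

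Several lines of work come close to this question. In consensus optimization, Vogels et al. [6] explain the benefit of local averaging by an effective number of neighbors. Brown et al. [7] study when an agent can compute its part of a solution from nearby data, whereas here every agent is coupled to all the others. Mean-field team theory [8] gives nearly optimal decentralized policies when the model of the population is known to all. Bayraktar and Kara [9] observe that agents who select different optimal policies can perform poorly together. This is our main difficulty. Distant agents learn the population from different samples, and their decisions must still fit together.

We add one structural assumption to the setting of [1]: the placement of the agents on the nodes is uniformly random. The contributions are the following.

- Firstly, we determine the minimax error after $T$ rounds for each graph sequence in which information is still local. The answer is an explicit function of the neighborhood sizes (Theorem 1). It gives the optimal $N$-independent round complexity (Corollary 1). The exponent is $1/3$, and not the sampling exponent $1/2$ that a common sample would allow.
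- Secondly, we attain this complexity on undirected networks by a projection-free algorithm in which costs and constraints stay with their owners (Theorem 2). On a fixed graph its messages have $O(d)$ entries, where $d$ is the dimension of the aggregate.
- Finally, we obtain a polynomial $N$-independent bound in the communication model of [1], by rounding the averages to a shared random grid (Theorem 3).

To our knowledge, no earlier bound for this problem holds uniformly over connected networks of all sizes.

Several of our tools are borrowed. Algorithm 1 combines conditional gradient sliding [10] with recursive variance reduction [11], as in [12], and nests the estimators as in [13]. The closest precedent for the exponent is the work of Ahn et al. [14] on reproducibility. There, two $\varepsilon$-accurate runs of a first-order method with $m$ stochastic gradients differ by order $1/(\varepsilon^2m)$ in squared distance. Regularization is used for reproducibility in [15], and shared random rounding in [16]. In our problem a sample reveals only a few blocks of the decision vector, and the lower bound must cover all algorithms and overlapping samples.

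Section 2 states the model. Section 3 presents the algorithms and results, and Section 4 proves them. Section 5 gives examples and Section 6 concludes.

**Notations:** $|\cdot|$ is the Euclidean or operator norm. For families $a=(a_i)_{i=1}^N$ and $b=(b_i)_{i=1}^N$ we write $\langle a,b\rangle=\frac1N\sum_i a_i^\top b_i$ and $\|a\|^2=\langle a,a\rangle$. When the $a_i$ lie in one space, $\bar a=\frac1N\sum_i a_i$. The letter $C$ denotes constants that depend only on the number $\ell$ introduced below. They never depend on $N$, $\mu$, the dimensions or the graphs.

## 2. Problem Formulation

### 2.1. Problem Statement

Agent $i\in\{1,\dots,N\}$ owns a set $X_i\subset\mathbb R^{n_i}$, a starting point $x_i^0\in X_i$, a cost $g_i(x_i,z)$ and a map $\phi_i$ with values in $\mathbb R^d$. It minimizes linear functions over $X_i$ by a fixed measurable rule. The goal is to minimize the cost per agent,
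$$
F^\star=\min_{x\in X}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N g_i(x_i,\delta(x)),\qquad \delta(x)=\frac1N\sum_{i=1}^N\phi_i(x_i),
$$
where $X=\prod_iX_i$. Define
$$
G_i(x_i,v,y)=\nabla_1g_i(x_i,v)+\nabla\phi_i(x_i)y,\qquad Y(x,v)=\frac1N\sum_{i=1}^N\nabla_2g_i(x_i,v).
$$
The gradient of $F$ with respect to $\langle\cdot,\cdot\rangle$ has blocks $G_i\big(x_i,\delta(x),Y(x,\delta(x))\big)$. Fix $\ell\ge2$ and $\mu\in[0,1]$.

**Assumption 1.** Each $X_i$ is convex and compact, with diameter at most $\ell$. With respect to $\|\cdot\|$, the function $F$ is $\mu$-strongly convex on $X$ and $\nabla F$ is $\ell$-Lipschitz.

**Assumption 2.** The maps $g_i,\phi_i$ are continuously differentiable. For $x,x'\in X_i$ and $z,z'\in\mathbb R^d$:

(a) $|\nabla_1g_i(x,z)-\nabla_1g_i(x,z')|\le\ell|z-z'|$;

(b) $|\nabla_2g_i(x,z)-\nabla_2g_i(x',z')|\le\ell(|x-x'|+|z-z'|)$;

(c) $|\phi_i(x)|$, $|\nabla\phi_i(x)|$, $|\nabla_1g_i(x,0)|$ and $|\nabla_2g_i(x,0)|$ are at most $\ell$.

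For $\mu=0$ these are the conditions of [1], with one bound $\ell$ for all constants and all agents. They imply that every block of $\nabla F$ has norm at most $C$. The $\phi_i$ may be nonlinear. Neither the $g_i$ nor the objectives of subpopulations need be convex.

### 2.2. Graph theory

The agents occupy $N$ nodes. In round $k$ they communicate along the edges of a directed graph $\mathcal G_k$. The graph sequence is deterministic. The next assumption is used only where stated.

**Assumption 3.** (a) The union of any $B$ consecutive graphs is strongly connected. (b) Each $\mathcal G_k$ carries a doubly stochastic matrix $W_k$. Its entries are at least $\eta>0$ on the diagonal and on the edges, and are zero elsewhere.

**Assumption 4.** Node $u$ is occupied by agent $\pi(u)$, where $\pi$ is a uniformly random permutation.

The population itself is arbitrary and unknown to the agents. Assumption 4 holds, conditionally on the population, whenever the data at the nodes are exchangeable. An example is independent data from one unknown distribution.

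Let $S_u$ be the set of nodes from which information can reach $u$ within the first $T$ rounds, including $u$ itself. Put $m_u=|S_u|$. In a *$T$-round algorithm*, node $u$ outputs a decision $\hat x_{\pi(u)}\in X_{\pi(u)}$. This decision is a function of the data at $S_u$ and of a random seed independent of $\pi$. The algorithm may know $N,\ell,\mu$ and the graphs. The *minimax error* of the graph sequence is
$$
\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{populations}}\ \mathbb E\,[F(\hat x)-F^\star],
$$
where the supremum is over all populations that satisfy Assumptions 1 and 2.

**Lemma 1.** (a) Under Assumption 3(a), $m_u\ge\min\{N,\lfloor T/B\rfloor+1\}$.

(b) Under Assumption 3, every product $\Phi=W_{k+rB}\cdots W_{k+1}$ satisfies
$$\sum_{u'}(\Phi_{uu'}-1/N)^2\le\sqrt{8/(\eta r)}\qquad\text{for all }u.$$

**Proof.** (a) Go backward in time. Each block of $B$ rounds adds a node to the set of nodes that can reach $u$, until this set contains all nodes.

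(b) Let $V(p)=\sum_u(p_u-\bar p)^2$. By [5, Lemma 4], applying $B$ consecutive matrices as in Assumption 3 decreases $V(p)$ by at least $\frac\eta2\sum_n(p_{(n)}-p_{(n+1)})^2$, where $p_{(1)}\ge p_{(2)}\ge\cdots$ are the sorted entries. This also applies to the transposed matrices in reverse order, which generate the rows of $\Phi$ from unit vectors.

Let $p$ be a nonuniform probability vector and $q=p_{(1)}-p_{(N)}$. Then $V\le\sum_u(p_u-p_{(N)})^2\le q$. At most $2/q$ entries exceed $p_{(N)}+q/2$, so the sorted sequence drops by $q/2$ within at most $2/q$ steps. By Cauchy–Schwarz, the squared gaps sum to at least $q^3/8\ge V^3/8$. One block therefore replaces $V$ by at most $V(1-\eta V^2/16)$, and increases $V^{-2}$ by at least $\eta/8$. $\blacksquare$

## 3. Algorithm Design and Main Results

### 3.1. Distributed Projection-free Algorithms

Algorithm 1 consults a sequence of randomly chosen agents, called *draws*. It produces a *transcript*, which is a list of vectors $v_k,y_k\in\mathbb R^d$. Any agent can replay a transcript on its own data. One transcript therefore defines iterates for the whole population, including agents that never see it. We analyze these iterates, because convexity is available only for the whole population.

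The inputs are $\lambda,\tau\in(0,1]$ with $\lambda\ge\mu$. The regularized objective
$$
H(x)=F(x)+\frac{\lambda-\mu}2\|x-x^0\|^2
$$
is $\lambda$-strongly convex and $L$-smooth, with $L=\ell+1$. Let $x^\circ$ be its minimizer on $X$ and let $H^\circ=H(x^\circ)$. Fix a constant $\Delta_0\ge\ell^2$, depending only on $\ell$, that bounds $H(x^0)-H^\circ$. The integer $A\ge5$ is chosen in Proposition 2 and also depends only on $\ell$. For $0\le j<J=\lceil\log_2\frac1{\lambda\tau}\rceil$ put
$$
\Delta_j=2^{-j}\Delta_0,\quad \lambda_j=\max\{\lambda,2^{-j}\},\quad K_j=\Big\lceil\sqrt{L/\lambda_j}\Big\rceil,\quad a_j=\lceil A2^j/\lambda_j\rceil,\quad b_j=AK_j^3 .
$$
The symbol $\operatorname{avg}_n$ denotes the average over the next $n$ draws $i$. We call these $n$ draws a *batch*.

---

**Algorithm 1: Projection-free method with sampled tracking**

*Initialize* the current point at $x^0$. For each epoch $j=0,\dots,J-1$, let $K=K_j$ and set $x_K$ and $s_K$ to the current point. For $k=K+1,\dots,6K$, let $\gamma_k=2/(k+1)$ and $\beta_k=2L/k$, and perform the following steps.

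**Query point.** $w_{i,k}=(1-\gamma_k)x_{i,k-1}+\gamma_ks_{i,k-1}$.

**Tracking.** If $k=K+1$, use two *anchor batches*:
$$v_k=\operatorname{avg}_{a_j}\phi_i(w_{i,k}),\qquad y_k=\operatorname{avg}_{a_j}\nabla_2g_i(w_{i,k},v_k).$$
Otherwise use two *increment batches*:
$$
\begin{aligned}
v_k&=v_{k-1}+\operatorname{avg}_{b_j}\big[\phi_i(w_{i,k})-\phi_i(w_{i,k-1})\big],\\
y_k&=y_{k-1}+\operatorname{avg}_{b_j}\big[\nabla_2g_i(w_{i,k},v_k)-\nabla_2g_i(w_{i,k-1},v_{k-1})\big].
\end{aligned}
$$

**Strategy update.** Let $\hat G_{i,k}=G_i(w_{i,k},v_k,y_k)+(\lambda-\mu)(w_{i,k}-x_i^0)$. Apply Frank–Wolfe steps to $s\mapsto\hat G_{i,k}^\top s+\frac{\beta_k}2|s-s_{i,k-1}|^2$, starting at $s_{i,k-1}$, until the iterate $s_{i,k}$ satisfies
$$
\big(\hat G_{i,k}+\beta_k(s_{i,k}-s_{i,k-1})\big)^\top(s_{i,k}-s)\le\Delta_j/40\quad\text{for all }s\in X_i. \tag{1}
$$
Set $x_{i,k}=(1-\gamma_k)x_{i,k-1}+\gamma_ks_{i,k}$.

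At the end of the epoch, $x_{6K}$ becomes the current point. The last current point is $x^{\rm out}$.

---

The second algorithm stays close to that of [1]. Given $\varepsilon\in(0,\frac12]$, let $K=\lceil1/\varepsilon\rceil$ and $\varrho=\varepsilon/\sqrt d$. All nodes share independent uniform shifts $\omega_1,\dots,\omega_{2K}\in[0,\varrho)^d$. In the operation $\operatorname{Mix}_q$, each node supplies a vector of $\mathbb R^d$, and the network averages these vectors for $t$ rounds with its weight matrices. Each node then rounds its result to the nearest point of $\omega_q+\varrho\mathbb Z^d$.

---

**Algorithm 2: Frank–Wolfe method with rounded local averages**

*Initialize* $x_{i,0}=x_i^0$. For $k=0,\dots,K-1$:

**Consensus.** $v_{i,k}=\operatorname{Mix}_{2k+1}[\phi_i(x_{i,k})]$ and $y_{i,k}=\operatorname{Mix}_{2k+2}[\nabla_2g_i(x_{i,k},v_{i,k})]$.

**Strategy update.** $s_{i,k}=\arg\min_{s\in X_i}G_i(x_{i,k},v_{i,k},y_{i,k})^\top s$ and $x_{i,k+1}=x_{i,k}+\frac2{k+2}(s_{i,k}-x_{i,k})$.

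*Output* $\hat x_i=x_{i,K}$.

---

### 3.2. Main Results

Assumptions 1, 2 and 4 hold throughout. Define the nonincreasing function
$$
\Psi(\lambda)=\frac1N\sum_u\min\Big\{1,\frac1{\lambda^2m_u}\Big\}.
$$
Let $\lambda_T$ be the smallest $\lambda\in(0,1]$ with $\lambda\ge\mu$ and $\Psi(\lambda)\le\lambda$.

**Theorem 1.** (a) For every graph sequence, $\mathcal R_T\le C\,\Psi(\lambda_T)$.

(b) Suppose that $m_u\le N/128$ for all $u$, and that each node lies in at most $N/2$ of the sets $S_u$. Then $\mathcal R_T\ge2^{-13}\Psi(\lambda_T)$. This holds already for scalar decisions, $\phi_i(x_i)=x_i$ and convex quadratic $g_i$.

In particular, if the conditions of (b) hold and all $m_u$ equal $m$, then
$$
\mathcal R_T\asymp\min\Big\{m^{-1/3},\ \frac1{\mu^2m}\Big\}.
$$

In the next three statements, $\varepsilon\in(0,\frac12]$ and $\lambda=\max\{\mu,\varepsilon\}$.

**Corollary 1.** Under Assumption 3(a), $CB/(\varepsilon\lambda^2)$ rounds give $\mathcal R_T\le\varepsilon$ for every $N$. Conversely, for $\varepsilon\le2^{-14}$ and all large $N$, some undirected graph sequence satisfying Assumption 3(a) requires $\Omega(B/(\varepsilon\lambda^2))$ rounds.

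The algorithm behind Theorem 1(a) forwards the data of the agents. On undirected networks this can be avoided.

**Theorem 2.** In both cases below, Algorithm 1 can be implemented with $\mathbb E[F(\hat x)-F^\star]\le C\varepsilon$. The only data-dependent quantities transmitted are linear combinations of values of $\phi_i$ and $\nabla_2g_i$.

(a) The graph is fixed, connected and undirected, and $N$ is arbitrary. The implementation takes $C/(\varepsilon\lambda^2)$ rounds, $O(d)$ numbers per edge and round, and $C/(\varepsilon\lambda)$ linear minimizations per agent. Its routing is computed beforehand from the graph alone.

(b) The graphs are undirected and satisfy Assumption 3(a), an edge can carry a request and its reply within one round, and $N\ge C/(\varepsilon\lambda^2)^2$. The implementation takes $CB/(\varepsilon\lambda^2)$ rounds and needs no knowledge of the graphs other than $B$.

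**Theorem 3.** Under Assumption 3, there is a choice of $t$, depending only on $\ell,d,\varepsilon,B,\eta$, for which Algorithm 2 satisfies $\mathbb E[F(\hat x)-F^\star]\le C\varepsilon$ for every $N$. It uses $\lceil1/\varepsilon\rceil$ linear minimizations per agent and at most $CB\eta^{-1}d^6\varepsilon^{-15}\log^2(2d/\varepsilon)$ rounds.

We claim no bound on the message length in Theorem 2(b), and no optimality for the exponents in Theorem 3.

## 4. Proof of Main Results

We first bound the tracking and optimization errors of one transcript. We then show that decisions obtained from different transcripts fit together.

Let $M$ be the total number of draws in Algorithm 1. Call the draws $I_1,\dots,I_M$ *regular* if each of them, given the earlier ones, is uniform on a set of at least $NM/(M+1)$ agents. Independent uniform draws are regular. So are uniform draws without replacement when $N\ge M(M+1)$.

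**Lemma 2.** Let the draws be regular, and let each family $f_n=(f_n(i))_i$ of vectors in $\mathbb R^d$ be determined by $I_1,\dots,I_{n-1}$. Then
$$
\mathbb E|f_n(I_n)|^2\le2\,\mathbb E\|f_n\|^2,\qquad
\mathbb E\Big|\sum_{n=1}^M\big(f_n(I_n)-\bar f_n\big)\Big|^2\le6\sum_{n=1}^M\mathbb E\|f_n\|^2 .
$$

**Proof.** Given the past, let $I_n$ be uniform on $U$. Its density $p=(N/|U|)\mathbf 1_U$ with respect to the uniform law is at most $2$, which gives the first bound. Also $\|p-1\|^2=N/|U|-1\le1/M$. So the conditional mean of $f_n(I_n)-\bar f_n$ has norm at most $\|f_n\|/\sqrt M$. The sum of these conditional means has squared norm at most $\sum_n\|f_n\|^2$. The remaining martingale has second moment at most $2\sum_n\mathbb E\|f_n\|^2$. Now use $|a+b|^2\le2|a|^2+2|b|^2$. $\blacksquare$

Within epoch $j$, write
$$
e_k=\hat G_k-\nabla H(w_k),\quad r_k=\|s_k-x^\circ\|,\quad \sigma^2=\max_{K<k\le6K}\mathbb E\|e_k\|^2,\quad D^2=\max_{K\le k\le6K}\mathbb Er_k^2 .
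$$

**Proposition 1.** For regular draws, $\sigma^2\le(C/A)\,\lambda_j(\Delta_j+\lambda_jD^2)$, where $C$ does not depend on $A$.

**Proof.** We have $w_{k+1}-w_k=\gamma_{k+1}(s_k-x_k)+\gamma_k(s_k-s_{k-1})$, and $x_k$ is a deterministic convex combination of $s_K,\dots,s_k$. Hence $\mathbb E\|w_{k+1}-w_k\|^2\le(4\gamma_kD)^2\le64D^2/K^2$, and
$$
\Sigma:=\sum_{k=K+2}^{6K}\mathbb E\|w_k-w_{k-1}\|^2\le320D^2/K .
$$
By telescoping, $v_k-\delta(w_k)$ is a sum of the form in Lemma 2. Its families are the summands of the tracking step divided by their batch size. Thus
$$\mathbb E|v_k-\delta(w_k)|^2\le6\ell^2(1/a_j+\Sigma/b_j).$$

The same argument applies to $y_k-Y(w_k,v_k)$, because $v_k$ is known before the batch for $y_k$ is drawn. The anchor summands have norm at most $\ell+\ell^2$, since $|v_{K+1}|\le\ell$. For the increments, use Assumption 2(b) and the bound $\mathbb E|v_k-v_{k-1}|^2\le2\ell^2\,\mathbb E\|w_k-w_{k-1}\|^2$, which follows from Jensen's inequality and Lemma 2. This gives
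$$\mathbb E|y_k-Y(w_k,v_k)|^2\le C(1/a_j+\Sigma/b_j).$$

By Assumption 2, $\|e_k\|\le(\ell+\ell^2)|v_k-\delta(w_k)|+\ell|y_k-Y(w_k,v_k)|$. Finally, $1/a_j\le\lambda_j\Delta_j/A$ and $1/(Kb_j)\le\lambda_j^2/A$. $\blacksquare$

Let $Q$ be the number of batches in Algorithm 1, and let $P$ be the number of draws in increment batches.

**Proposition 2.** For a suitable $A$ and regular draws, $\mathbb EH(x^{\rm out})-H^\circ\le\Delta_0\lambda\tau$. Each agent needs at most $C/(\lambda\tau)$ linear minimizations to replay the transcript. Moreover, for a constant $C_0\ge1$ depending only on $\ell$,
$$
Q\le\frac{C\log(2/\tau)}{\sqrt\lambda},\qquad P\le\frac{C\log(2/\tau)}{\lambda^2},\qquad M\le\frac{C_0}{\lambda^2\tau}. \tag{2}
$$

**Proof.** Choose $A$ so that $C/A\le160^{-2}$ in Proposition 1. Then
$$
\sigma D\le(\Delta_j+\lambda_jD^2)/160. \tag{3}
$$
Let $h_k=H(x_k)-H^\circ$. We show that $\mathbb Eh_K\le\Delta_j$ implies $\mathbb Eh_{6K}\le\Delta_j/2$.

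Since $x_k-w_k=\gamma_k(s_k-s_{k-1})$, smoothness and convexity give
$$
h_k\le(1-\gamma_k)h_{k-1}+\gamma_k\langle\nabla H(w_k),s_k-x^\circ\rangle+\tfrac{L\gamma_k^2}2\|s_k-s_{k-1}\|^2 .
$$
By (1),
$$
\langle\hat G_k,s_k-x^\circ\rangle\le\tfrac{\Delta_j}{40}+\tfrac{\beta_k}2\big(r_{k-1}^2-r_k^2-\|s_k-s_{k-1}\|^2\big).
$$
Combine these bounds, use $\beta_k\ge L\gamma_k$, and multiply by $k(k+1)$:
$$
k(k+1)h_k+2Lr_k^2\le(k-1)kh_{k-1}+2Lr_{k-1}^2+2k\big(\Delta_j/40+\|e_k\|r_k\big).
$$

We have $\mathbb Er_K^2\le2\Delta_j/\lambda_j$. If $\lambda_j=\lambda$ this follows from strong convexity, and otherwise from $r_K^2\le\ell^2\le\Delta_0$. We also have $\sum_{k=K+1}^{6K}2k\le40K^2$ and $L/\lambda_j\le K^2\le4L/\lambda_j$. Summing and taking expectations yields, for $K\le k\le6K$,
$$
k(k+1)\,\mathbb Eh_k+2L\,\mathbb Er_k^2\le K^2(7\Delta_j+40\sigma D). \tag{4}
$$
Maximizing over $k$ gives $\lambda_jD^2\le14\Delta_j+80\sigma D$. With (3), this implies $\lambda_jD^2\le29\Delta_j$ and $40\sigma D\le7.5\Delta_j$. Then (4) at $k=6K$ gives $36\,\mathbb Eh_{6K}\le14.5\Delta_j$. The error bound follows by induction on $j$.

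For a convex $\beta$-smooth function on a set of diameter $\ell$, the Frank–Wolfe method reaches duality gap $\zeta$ within $O(1+\beta\ell^2/\zeta)$ steps [17, Theorem 2]. So epoch $j$ needs at most $C(K_j+2^j)\le C2^j$ linear minimizations, and the total is at most $C/(\lambda\tau)$.

At most $1+\log_2(1/\tau)$ epochs have $2^{-j}<\lambda$, and the other epochs contribute geometric sums. This bounds $Q=10\sum_jK_j$ and $P\le10A\sum_jK_j^4$ as in (2). The anchor batches add $2\sum_ja_j\le C2^J/\lambda\le C/(\lambda^2\tau)$ draws. $\blacksquare$

Two nearly optimal points need not remain nearly optimal when their blocks are mixed. We control such mixtures by a separable majorant. Put
$$
\psi_i(x_i)=\big(\nabla H(x^\circ)\big)_i^\top(x_i-x_i^\circ)+\tfrac L2|x_i-x_i^\circ|^2,\qquad\psi(x)=\frac1N\sum_i\psi_i(x_i).
$$
Since $X$ is a product, optimality of $x^\circ$ makes each linear term nonnegative. Hence $0\le\psi_i\le C$. Smoothness and strong convexity give
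$$H-H^\circ\le\psi\le(L/\lambda)(H-H^\circ).$$
Proposition 2 therefore gives $\mathbb E\psi(x^{\rm out})\le C\tau$. Moreover, every $\hat x\in X$ satisfies
$$
F(\hat x)-F^\star\le\frac{\ell^2}2(\lambda-\mu)+\frac1N\sum_u\psi_{\pi(u)}(\hat x_{\pi(u)}). \tag{5}
$$

A *panel* is a set of nodes chosen independently of $\pi$.

**Lemma 3.** (a) From a panel of at least $\min\{M,N\}$ nodes one can produce $M$ independent uniform draws.

(b) Let a transcript be computed from regular draws supplied by a panel of at most $N/2$ nodes that excludes $u$. Then $\mathbb E\,\psi_{\pi(u)}(x^{\rm out}_{\pi(u)})\le C\tau$.

**Proof.** (a) Generate $M$ independent uniform tickets in $\{1,\dots,N\}$. Assign distinct ticket values to distinct panel nodes, by any rule that depends only on the tickets. Each draw is the agent at the node of its ticket. Given the tickets, this maps the distinct values to agents by a uniformly random injection. So the draws have the law of the tickets after an independent uniform relabeling, which is again independent and uniform.

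(b) Condition on the seed and on the agents in the panel. This fixes $x^{\rm out}$, and $\pi(u)$ is uniform on at least $N/2$ agents. Since $\psi_i\ge0$, the conditional expectation is at most $2\psi(x^{\rm out})$. $\blacksquare$

**Proof of Theorem 1(a).** Fix a common value $\lambda\in(0,1]$ with $\lambda\ge\mu$. Every node forwards all data that it holds. Node $u$ selects a panel of $n=\lfloor m_u/2\rfloor$ nodes in $S_u\setminus\{u\}$.

If $n\ge C_0/\lambda^2$, node $u$ simulates Algorithm 1 with $\tau=C_0/(\lambda^2n)$ and the draws of Lemma 3(a). It outputs its own block of $x^{\rm out}$. Otherwise $m_u\le3C_0/\lambda^2$, and it outputs its starting point. In both cases
$$\mathbb E\,\psi_{\pi(u)}(\hat x_{\pi(u)})\le C\min\{1,1/(\lambda^2m_u)\}.$$
By (5),
$$
\mathcal R_T\le C\big(\lambda-\mu+\Psi(\lambda)\big). \tag{6}
$$
Take $\lambda=\lambda_T$. By continuity, either $\lambda_T=\mu$ or $\lambda_T=\Psi(\lambda_T)$. $\blacksquare$

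**Proof of Theorem 1(b).** Let $X_i=[-1,1]$, $x_i^0=0$, $\phi_i(x)=x$ and
$$
g_i(x,z)=\tfrac12(x-z)^2+\tfrac\mu2z^2-c_iz,\qquad c_i\in\{-1,1\}. \tag{7}
$$
Then $F(x)=\frac12\|x-\bar x\mathbf 1\|^2+\frac\mu2\bar x^2-\bar c\,\bar x$, and Assumptions 1 and 2 hold. The agents must follow the sign of $\bar c$ and also agree with each other. We show that following the sign forces disagreement.

Write $\lambda=\lambda_T$. Draw $\theta$ uniformly from $[-\lambda/2,\lambda/2]$, and then draw independent signs $c_i$ with mean $\theta$. It suffices to bound the error averaged over this distribution, for a fixed seed and a fixed $\pi$. We index signs and decisions by nodes. Given $\theta$, let $\alpha_u(\theta)$ and $V_u(\theta)$ be the mean and variance of $\hat x_u$. Put $z=\frac1N\sum_u\hat x_u$ and $\alpha=\frac1N\sum_u\alpha_u$.

*Step 1: three variance estimates.* Expand each $\hat x_u$ in the orthonormal basis $\prod_{u'\in S}(c_{u'}-\theta)/\sqrt{1-\theta^2}$, indexed by sets $S$ of nodes. Only sets $S\subset S_u$ occur, so each nonempty $S$ occurs for at most $N/2$ nodes $u$. Cauchy–Schwarz, applied to each coefficient of $z$, gives
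$$\operatorname{Var}z\le\frac1{2N}\sum_uV_u.$$
Since $\hat x_u$ depends on only $m_u$ signs,
$$\operatorname{Cov}(\bar c,\hat x_u)\le\frac{\sqrt{m_uV_u}}N\le\frac{V_u}8+\frac{2m_u}{N^2}.$$
Differentiation gives $\alpha_u'=\operatorname{Cov}\big(\hat x_u,\sum_{u'\in S_u}c_{u'}\big)/(1-\theta^2)$. As $|\theta|\le\frac12$, we obtain the Cramér–Rao bound
$$V_u\ge\frac{3(\alpha_u')^2}{4m_u}.$$

*Step 2: the error for fixed $\theta$.* Let $f_\theta(b)=\frac\mu2b^2-\theta b$, with minimum $f_\theta^\star$ on $[-1,1]$. Comparison with constant vectors gives $\mathbb E_\theta F^\star\le f_\theta^\star$. Also,
$$\mathbb E_\theta\|\hat x-z\mathbf 1\|^2=\frac1N\sum_u\big[V_u+(\alpha_u-\alpha)^2\big]-\operatorname{Var}z.$$
Together with Step 1, this yields
$$
\mathbb E_\theta[F(\hat x)-F^\star]\ge\big[f_\theta(\alpha)-f_\theta^\star\big]+\frac1N\sum_u\Big[\frac{3(\alpha_u')^2}{32m_u}+\frac{(\alpha_u-\alpha)^2}2\Big]-\frac1N\sum_u\frac{2m_u}{N^2}. \tag{8}
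$$

*Step 3: averaging over $\theta$.* For a function $b(\theta)$, let $\Lambda(b)$ be its mean on $[\lambda/4,\lambda/2]$ minus its mean on $[-\lambda/2,-\lambda/4]$. Each interval has probability $1/4$.

Suppose first that $\Lambda(\alpha)\le1/8$. For $\theta\ge\lambda/4$ and $b\le1/8$ we have $f_\theta'(b)\le-\lambda/8$, because $\mu\le\lambda$. Hence $f_\theta(\alpha)-f_\theta^\star\ge\frac\lambda8(\frac18-\alpha)$ on the positive interval. Symmetrically, it is at least $\frac\lambda8(\frac18+\alpha)$ on the negative interval. The first term of (8) thus has mean at least
$$\tfrac\lambda{32}\big(\tfrac14-\Lambda(\alpha)\big)\ge\lambda/256\ge\Psi(\lambda)/256.$$

Suppose next that $\Lambda(\alpha)>1/8$. Each node $u$ falls into one of two cases.

- If $\Lambda(\alpha_u)\ge1/16$, then $\int|\alpha_u'|\,d\theta\ge1/16$. So $(\alpha_u')^2$ has mean at least $1/(256\lambda^2)$.
- Otherwise $\Lambda(\alpha-\alpha_u)>1/16$. Then $|\alpha_u-\alpha|$ has mean at least $1/32$ on the union of the two intervals. So $(\alpha_u-\alpha)^2$ has overall mean at least $2^{-11}$.

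Either way, the bracket of node $u$ in (8) has mean at least $2^{-12}\min\{1,1/(\lambda^2m_u)\}$.

The first two terms of (8) are nonnegative, so in all cases their sum has mean at least $2^{-12}\Psi(\lambda)$. Finally, $m_u\le N/128$ and $\lambda\le1$ give
$$2m_u/N^2\le2^{-13}/m_u\le2^{-13}\min\{1,1/(\lambda^2m_u)\}.$$
The last term of (8) therefore removes at most $2^{-13}\Psi(\lambda)$. $\blacksquare$

**Proof of Corollary 1.** If $\lfloor T/B\rfloor+1\ge N$, every node knows the whole population by Lemma 1(a), and $\mathcal R_T=0$. Otherwise $m_u\ge T/B$, and (6) gives $\mathcal R_T\le C(\varepsilon+B/(\lambda^2T))$. Rescaling $\varepsilon$ by a constant proves the upper bound.

For the converse, take a ring whose edges are present in rounds $B,2B,\dots$ only. Then $m_u=m=2\lfloor T/B\rfloor+1$. For large $N$, Theorem 1(b) shows that error $\varepsilon$ requires $\varepsilon\ge2^{-13}\min\{m^{-1/3},1/(\mu^2m)\}$. This forces $m>1$ and $m\ge2^{-39}/(\varepsilon\lambda^2)$. Since $m>1$, we have $T\ge Bm/3$. $\blacksquare$

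In a changing graph, the nodes that receive a query need not be the nodes that can answer in time. The next lemma shows that enough nodes do both.

**Lemma 4.** In the setting of Theorem 2(b), a node $o$ can obtain the answers of $\min\{n,N-1\}$ other nodes to a query within $2nB$ rounds. The set of respondents depends only on the graphs.

**Proof.** Every node that knows the query passes it to its current neighbors and receives their answers in the same round. All answers are forwarded along all edges. Divide the time into $2n$ blocks of $B$ rounds. Let $\mathcal A_r$ be the set of nodes that know the query at the start of block $r$. Let $\mathcal B_r$ be the set of nodes whose information at that time reaches $o$ by the deadline. The sets $\mathcal A_r$ increase, the sets $\mathcal B_r$ decrease, and all contain $o$.

If some $\mathcal A_r\cap\mathcal B_{r+1}$ contains every node, all answers arrive. Otherwise each block $r$ contains an edge from a node $u\in\mathcal A_r\cap\mathcal B_{r+1}$ to a node $u'$ outside this set. The answer of $u'$ reaches $o$ through $u$. Moreover $u'\in\mathcal A_{r+1}\cap\mathcal B_r$, so $u'$ lies in $\mathcal A_{r+1}\setminus\mathcal A_r$ or in $\mathcal B_r\setminus\mathcal B_{r+1}$. For a given node, each of these events occurs for at most one $r$. The $2n$ blocks therefore produce at least $n$ distinct respondents. $\blacksquare$

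**Proof of Theorem 2.** Use Algorithm 1 with $\tau=\varepsilon$. For batch number $q$, put $n_q=P$ if it is an increment batch, and $n_q=P+2(a_0+\dots+a_j)$ if it is an anchor batch of epoch $j$. Since $A\ge5$, we have $4Q\le P\le n_q\le M$. By (2) and $\lambda\ge\varepsilon$,
$$
\sum_{q=1}^Qn_q\le QP+\frac{C2^J}\lambda\le\frac{C\log^2(2/\varepsilon)}{\lambda^{5/2}}+\frac C{\varepsilon\lambda^2}\le\frac C{\varepsilon\lambda^2}. \tag{9}
$$
We will process batch $q$ in $O(n_q)$ rounds in case (a), and in $O(Bn_q)$ rounds in case (b).

(a) Fix a rooted spanning tree, and suppose first that it has at least $2M$ edges. We partition its edges into subtrees with between $2M$ and $6M$ edges. Take a deepest node with at least $2M$ edges below it. Each branch at this node has at most $2M$ edges, so some union of branches has between $2M$ and $4M$. Remove that union and repeat. Join the final remainder, which has fewer than $2M$ edges, to the last piece.

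The top node of each piece coordinates it. List the other nodes of the piece in depth-first order. Among the first $2M$ of them, the odd and the even positions form two disjoint panels. Run Algorithm 1 once for each panel, with the draws of Lemma 3(a).

To assign the tickets, list those of the increment batches first, and then those of the anchor batches in time order. Give each new ticket value the next unused panel node. Batch $q$ then involves only the first $n_q$ panel nodes, which lie within distance $2n_q$ of the coordinator. The coordinator streams to them the transcript so far and their multiplicities in the batch. They replay the transcript, and their contributions are summed on the way back. This takes $O(n_q+Q)=O(n_q)$ rounds with messages of $O(d)$ numbers.

At the end, both transcripts are sent through the piece in $O(M)$ rounds. Each node uses the piece that contains its parent edge, and the root uses any piece that contains it. The node replays a transcript whose panel excludes it and outputs the result. No agent replays more than two transcripts. Lemma 3(b), (5), (9) and Proposition 2 give the claims.

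If the tree has fewer than $2M$ edges, use all nodes as one panel and let all of them replay the same transcript. Then $\hat x=x^{\rm out}$, and (5) applies with $\mathbb E\psi(x^{\rm out})\le C\varepsilon$.

(b) Each node colors itself red or blue by a fair coin. Each node $o$ runs its own copy of Algorithm 1. For batch $q$, it uses Lemma 4 to send its transcript to $4n_q$ other nodes and to collect their labels, colors and summands. It fills anchor batches with red respondents that it has not used before, and increment batches with unused blue ones, in order of label. If there are too few, it outputs its starting point.

At most $n_q$ draws of the required color are needed up to and including batch $q$. By Hoeffding's inequality, the probability of a shortage is at most
$$\sum_qe^{-n_q/2}\le Qe^{-2Q}\le e^{-Q}\le\varepsilon,$$
since $Q\ge J\ge\log_2(1/\varepsilon)$. Condition on colors for which $o$ has no shortage. Its draws then come from a fixed sequence of $M$ distinct nodes other than $o$. They are uniform without replacement, and they are regular because $N\ge M(M+1)$. Lemma 3(b), the bound $\psi_i\le C$, (5) and (9) complete the proof. $\blacksquare$

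For Algorithm 2 we need a standard concentration bound, whose short proof we include.

**Lemma 5.** Let $Z_1,\dots,Z_N\in[-\Gamma,\Gamma]$, $\sum_ua_u=0$ and $\sum_ua_u^2\le1/m$. Then
$$\mathbb P\Big(\Big|\sum_ua_uZ_{\pi(u)}\Big|>s\Big)\le2\exp\big(-ms^2/(16\Gamma^2)\big).$$

**Proof.** Reveal $\pi(1),\pi(2),\dots$ in turn. Let $\tilde a_u$ be the mean of $a_{u+1},\dots,a_N$. The $u$-th increment of the Doob martingale equals $a_u-\tilde a_u$ times the deviation of $Z_{\pi(u)}$ from its conditional mean. So it is at most $2\Gamma|a_u-\tilde a_u|$ in absolute value. Helmert's identity $\sum_{u<N}\frac{N-u}{N-u+1}(a_u-\tilde a_u)^2=\sum_ua_u^2$ gives $\sum_{u<N}(a_u-\tilde a_u)^2\le2/m$. Apply Azuma's inequality. $\blacksquare$

**Proof of Theorem 3.** Rounding moves a vector by at most $\varepsilon/2$. By Assumption 2, every vector supplied to a $\operatorname{Mix}$ operation therefore has norm at most a constant $\Gamma\ge1$ depending only on $\ell$.

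Define the *reference run* $\tilde x_k$ by replacing the $t$ averaging rounds with the exact population mean, while keeping the rounding. It depends on the shifts but not on $\pi$. Its gradient errors are at most $C\varepsilon$. With $\gamma_k=2/(k+2)$, smoothness and convexity give
$$F(\tilde x_{k+1})-F^\star\le(1-\gamma_k)(F(\tilde x_k)-F^\star)+C\gamma_k\varepsilon+C\gamma_k^2.$$
By induction, $F(\tilde x_K)-F^\star\le C(\varepsilon+1/K)\le C\varepsilon$.

Put $\xi=\varepsilon\varrho/(4Kd)$. Call the shifts *good* if every coordinate of each of the $2K$ exact means is farther than $\xi$ from the rounding thresholds. The $q$-th mean is independent of $\omega_q$. So the shifts fail to be good with probability at most $2Kd\cdot2\xi/\varrho=\varepsilon$.

Fix good shifts. Let $t=B\lceil8m^2/\eta\rceil$, with $m$ chosen below. Call a node *faulty* once one of its rounded values has differed from the reference value. Let $p_q$ be the expected fraction of faulty nodes after $q$ operations, so that $p_0=0$.

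In operation $q+1$, let $\Phi$ be the product of the weight matrices, and let $Z_i$ be the input of agent $i$ in the reference run. Nodes that are not faulty supply exactly these inputs. Before rounding, each coordinate at node $u$ thus differs from that of $\bar Z$ by at most
$$
\Big|\sum_{u'}(\Phi_{uu'}-1/N)Z_{\pi(u')}\Big|_\infty+2\Gamma\sum_{u'\text{ faulty}}\Phi_{uu'} .
$$
Node $u$ obtains the reference value if both terms are at most $\xi/2$. By Lemmas 1(b) and 5, the first term exceeds $\xi/2$ with probability at most $p_*=2d\exp(-m\xi^2/(64\Gamma^2))$. The columns of $\Phi$ sum to one, so the second term, averaged over $u$, has expectation $2\Gamma p_q$. Markov's inequality gives
$$
p_{q+1}\le(1+4\Gamma/\xi)p_q+p_*,\qquad\text{and hence}\qquad p_{2K}\le2K(1+4\Gamma/\xi)^{2K}p_* .
$$
The choice $m=CK\xi^{-2}\log(1/\xi)$ makes $p_{2K}\le\varepsilon$.

The points $\hat x$ and $\tilde x_K$ agree outside the faulty nodes, and the blocks of $\nabla F$ are bounded. So $F(\hat x)-F(\tilde x_K)\le\langle\nabla F(\hat x),\hat x-\tilde x_K\rangle$ is at most $C$ times the faulty fraction. Including the shifts that are not good, this fraction has expectation at most $2\varepsilon$. Finally, $m\le Cd^3\varepsilon^{-7}\log(2d/\varepsilon)$ and the algorithm takes $2Kt$ rounds. $\blacksquare$

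## 5. Examples

The following examples are analytical. They evaluate Theorem 1 and show the role of its assumptions.

**Rings and grids.** Let $\mu=0$, and let the network be large enough for Theorem 1(b). On a ring, $\mathcal R_T\asymp T^{-1/3}$. On a torus of fixed dimension $r$, $\mathcal R_T\asymp T^{-r/3}$. If a fraction $p$ of the nodes hears from nobody and the others have $m_u=m$, then $\mathcal R_T\asymp p+m^{-1/3}$. For fixed $\mu>0$, the rates on the ring and the torus become $T^{-1}$ and $T^{-r}$.

**Common information.** Let $\mu=0$, and suppose that the same $m\ge C_0$ nodes belong to every $S_u$. All agents can then replay one transcript. Proposition 2 with $\tau=1$ and $\lambda=\sqrt{C_0/m}$ gives $\mathcal R_T\le Cm^{-1/2}$. So the second condition of Theorem 1(b) cannot be removed. The slower rate $m^{-1/3}$ is caused by the agents holding different samples.

**Adversarial placement.** Without Assumption 4, no bound independent of $N$ is possible. Take the costs (7) on a ring of even length, with three sign patterns: all $+1$, all $-1$, and two opposite half-rings. Suppose that a $T$-round algorithm has expected error at most $\varepsilon$ on all three.

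On a constant pattern, $F(x)-F^\star\ge\frac12\|x-c\|^2$. On the mixed pattern, all but $4T$ nodes see the same data as in a constant pattern. Hence $\mathbb E\|\hat x-c\|^2\le4\varepsilon+16T/N$ there. The mixed pattern also has $\bar c=0$ and $F^\star=0$, so $\mathbb E\|\hat x-z\mathbf 1\|^2\le2\varepsilon$, where $z$ is the mean of $\hat x$. Therefore
$$1\le\mathbb E\|c-z\mathbf 1\|^2\le12\varepsilon+32T/N.$$
For $\varepsilon\le1/24$ this forces $T\ge N/64$.

## 6. Conclusions

When agents are placed at random, convex aggregative optimization does not require information to cross the network. As long as information is local, the best attainable error is determined by the sizes of the neighborhoods. Accuracy $\varepsilon$ takes $\Theta(B/(\varepsilon\max\{\mu,\varepsilon\}^2))$ rounds in the worst case over $B$-connected networks of all sizes, and a projection-free method attains this order.

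For directed time-varying graphs, our optimal algorithm forwards data, while our algorithm with $d$-dimensional messages has a much larger exponent. Whether short messages suffice for the optimal rate on time-varying graphs remains open.
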